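# Smooth $\ell^\alpha$ Regularization Can Produce Stair-Casing Exactly When $\alpha$ Is a Rational Number with Odd Numerator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider least squares regularized by a weighted sum of terms $|G_ix-\theta_i|^\alpha$, where $\alpha>1$, the $G_i$ are linear forms, and the minimizer is unique. A constraint is called weak if the minimizer satisfies it on a set of data of positive measure, but not for all data. Nikolova proved that smooth cost-functions have no weak affine constraints under a rank condition on the observation operator, and suggested that this condition is superfluous. We show that the answer depends on the arithmetic of $\alpha$. If $\alpha$ is irrational, or rational with even numerator, no choice of operators, offsets and weights produces a weak polynomial constraint. If $\alpha$ is rational with odd numerator, there are a finite graph and three linear measurements for which regularization of first-order differences produces stair-casing: two neighboring values are equal on one open set of data and different on another. For problems of a given size, only finitely many exponents are exceptional. The examples are specially built: for a wide class of smooth potentials, a given constraint fails to be weak for almost all weights.

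**Keywords:** inverse problems, regularization, weak constraints, stair-casing, graph $p$-Laplacian, Ax–Schanuel theorem, real algebraic curves, box splines

## 1. Introduction

Let an unknown $x\in\mathbb R^p$ be estimated from data $y\in\mathbb R^q$ by minimizing

$$f(x,y)=\|Ax-y\|^2+\sum_{i=1}^r\beta_i\,\varphi(G_ix-\theta_i).\tag{1}$$

Here $A$ is a $q\times p$ matrix, the $G_i$ are the rows of an $r\times p$ matrix $G$, $\theta_i\in\mathbb R$ and $\beta_i>0$. We always assume that

$$\ker A\cap\ker G=\{0\}.\tag{2}$$

Except in Proposition 3, the potential is

$$\varphi(t)=|t|^\alpha,\qquad\alpha>1.\tag{3}$$

For $\alpha<2$ these are the usual smooth substitutes for total variation [5]. By (2), $f(\cdot,y)$ is coercive and strictly convex. Its unique minimizer $\mathcal X(y)$ depends continuously on $y$.

**Definition 1.** For a polynomial $g$ on $\mathbb R^p$, put $V_g=\{y\in\mathbb R^q: g(\mathcal X(y))=0\}$. We call $g$ a *weak constraint* of $f$ if $V_g$ has positive Lebesgue measure and $V_g\ne\mathbb R^q$.

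The basic example is $g(x)=x_u-x_v$ for neighboring pixels $u,v$. If this constraint is weak, noisy data decide whether or not the two pixels belong to one constant region. This is the stair-casing effect. We exclude $V_g=\mathbb R^q$ because some constraints hold for structural reasons. For instance, an unobserved pixel with a single neighbor always copies that neighbor.

Weak constraints were introduced by Nikolova [17], who showed that they arise at kinks of the cost-function. She also proved that a twice differentiable cost-function almost never satisfies an affine constraint, provided that a rank condition holds. For (1) and a single constraint, this condition says that $A$ is injective. It therefore leaves out inpainting, compressed sensing and tomography with incomplete data. In [17, Section 4.3] she suggested that the conclusion survives without the rank condition, and she raised the problem of non-affine constraints. Once structural constraints are set aside, these become one question. *Can a smooth regularizer have a weak constraint when $A$ is arbitrary?*

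We answer it for all potentials (3) and all polynomial constraints. Weak constraints occur for some $A$ and $G$ if, and only if, $\alpha$ is rational with odd numerator. Thus they are impossible for $\alpha=1.2$, $1.6$, $\sqrt2$ and $4$. They are possible for $\alpha=1.5$ and $3$, and for the value $1.4$ used in the experiments of [17]. Total variation, $\alpha=1$, is one member of a dense family of exponents which can produce stair-casing.

Earlier work mostly concerns kinks. Their effect on minimizers is analyzed in [16, 17] and, through partial smoothness, in [7, 14]. Stair-casing for total variation in the continuum is studied in [6, 12]. The genericity results of [8] assume that $A$ is injective, and those of [7] allow all linear perturbations of the cost, which plays the same role. The closest result for smooth underdetermined problems that we know is due to Shen and Mousavi [18]. For $G$ the identity, they show that $\ell^\alpha$ solutions have full support for almost all pairs $(A,y)$. Here the operators are fixed and arbitrary. Smooth *non-convex* reparametrizations of the $\ell^1$ norm are known to give exact zeros [11], whereas our examples are strictly convex.

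### Organization of the Paper

Section 2 describes the set of all minimizers and states the main theorem. Weak constraints are constructed in Section 3 and excluded in Section 4. Section 5 concludes. The proofs are collected in the Appendix.

### Notations

Rational exponents are written in lowest terms as $\alpha=N/n$, and $m=N-n$. We put $\gamma=\alpha-1$, so that $\gamma=m/n$ in the rational case, and

$$\sigma(z)=\big(\beta_i|z_i|^{\gamma}\operatorname{sign}z_i\big)_{i=1}^r,\qquad z\in\mathbb R^r.$$

Products and quotients of vectors are taken componentwise. The coefficient of $a^k$ in a polynomial $s(a)$ is $[s]_k$. A set is negligible if it has zero Lebesgue measure.

## 2. The Set of All Minimizers

Positive measure in Definition 1 can be replaced by nonempty interior.

**Lemma 1.** *If $V_g$ has positive measure, it contains a ball on which $\mathcal X$ is real analytic.*

The data can then be eliminated.

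**Lemma 2.** *The function $\mathcal X$ is a continuous open map from $\mathbb R^q$ onto*

$$S=\{x\in\mathbb R^p:\ \sigma(Gx-\theta)\perp G(\ker A)\}.\tag{4}$$

*Hence $g$ is a weak constraint if, and only if, it vanishes on a nonempty open subset of $S$ but not on all of $S$.*

In particular, multiplying all the $\beta_i$ by a common factor does not change the weak constraints.

For vector subspaces $U_0\subset U\subset\mathbb R^r$, define

$$\mathcal S(U,U_0)=\{z\in U:\ \sigma(z)\perp U_0\}.\tag{5}$$

A point $z\in U$ belongs to this set exactly when it minimizes $\sum_i\beta_i|z_i|^\alpha$ on $z+U_0$. So $\mathcal S(U,U_0)$ is a symmetric cone, and its projection onto $U/U_0$ is a homeomorphism. If $\theta=0$, then $S=G^{-1}\mathcal S(\operatorname{range}G,\,G(\ker A))$.

The main result is the following.

**Theorem 1.** *For $\alpha>1$ the following statements are equivalent.*

1. *$\alpha$ is rational with odd numerator.*
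2. *Some cost-function (1)–(3) has a weak polynomial constraint.*
3. *There are a finite connected simple graph, an edge $\{u_*,v_*\}$ and a matrix $A$ with three rows, not vanishing on constants, such that for every $\beta>0$ the difference $x_{u_*}-x_{v_*}$ is a weak constraint of*

$$\|Ax-y\|^2+\beta\sum_{\{u,v\}\ \mathrm{edge}}|x_u-x_v|^\alpha.\tag{6}$$

Statement 3 is a special case of statement 2. Theorem 3 shows that 1 implies 3, and Theorems 4 and 5 show that 2 implies 1.

## 3. Exponents Which Produce Weak Constraints

### 3.1. General Operators

For one exponent the phenomenon can be seen by hand.

*Example 1* ($\alpha=3/2$). Let $x=(x_0,\dots,x_3)$ and

$$f(x,y)=\Big(\sum_i x_i-y_1\Big)^2+\Big(\sum_i i\,x_i-y_2\Big)^2+\beta\sum_i|x_i|^{3/2}.$$

By (4), $S$ consists of the vectors $x_i=\ell(i)\,|\ell(i)|$, where $\ell$ is an affine function. Let $g(x)=x_0-3x_1+3x_2-x_3$. If $\ell>0$ on $\{0,1,2,3\}$, then $x_i$ is quadratic in $i$ and $g(x)=0$. For $\ell(i)=2i-3$ we get $x=(-9,-1,1,9)$ and $g(x)=-12$. Hence $g$ is a weak constraint.

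In this example the parameters $\ell(i)$ are tied together linearly because $m=1$. When $n,m\ge2$, the linear relations available in (4) involve only the $n$th and the $m$th powers of such parameters. The next lemma supplies further terms, with positive weights, which make the same cancellation possible.

**Lemma 3.** *Let $n\ge1$ be odd and $m\ge2$ even, and put $N=n+m$ and $d=5N^3$. Let $\mathcal Q$ be the set of polynomials $s\in\mathbb Q[a]$ with $\deg s\le d$ and $s(0)=1$. Every finite subset of $\mathcal Q$ is contained in a finite set $\{s_1,\dots,s_r\}\subset\mathcal Q$ for which there are rational weights $w_i>0$ with*

$$\sum_{i=1}^r w_i\,[s_i^n]_k\,[s_i^m]_l=0\qquad\text{for all }k\ge2,\ l\ge0.\tag{7}$$

**Theorem 2.** *Let $\alpha>1$ be rational with odd numerator. There is a cost-function (1)–(3), with $q=2$, $\theta=0$, rational weights and an injective integer matrix $G$ without zero rows, for which one of the forms $G_i$ is a weak constraint.*

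### 3.2. Application to First-Order Differences

Any integer matrix can be imitated exactly by the differences along the edges of a graph.

**Proposition 1.** *Let $\alpha>1$, let $G$ be an injective integer $r\times p$ matrix without zero rows, and let $w_1,\dots,w_r>0$ be rational. There are a finite connected simple graph, edges $e_1,\dots,e_r$, a constant $c>0$, and a linear map $D$ from functions $X$ on the vertices to $\mathbb R^p$, vanishing on constants, such that*

$$\sum_{\{u,v\}\ \mathrm{edge}}|X_u-X_v|^\alpha\ \ge\ c\sum_{i=1}^r w_i\,|G_iDX|^\alpha.\tag{8}$$

*For every $x\in\mathbb R^p$, equality holds for some $X$ with $DX=x$. Whenever equality holds, the difference of $X$ along $e_i$ has absolute value $\frac12|G_iDX|$.*

**Theorem 3.** *If $\alpha>1$ is rational with odd numerator, statement 3 of Theorem 1 holds. Moreover, let $H$ be any finite connected simple graph with at least two vertices. The graph in (6) can be chosen to contain $H$, in such a way that the minimizer is constant on $H$ for a nonempty open set of data, and non-constant on $H$ for another.*

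### 3.3. Commentary

**3.3.1. On the rank condition.** If $\alpha>2$, the cost-function (6) is $\mathcal C^2$, and by Lemma 1 its minimizer function is analytic on a ball of data for which the edge is flat. On this ball every assumption of [17, Theorem 4] holds except the rank condition, and the conclusion fails. Large odd integers $\alpha$ give counterexamples of any finite order of smoothness.

**3.3.2. On the mechanism.** The graph of $\varphi'/\alpha$ consists of the two arcs $\pm(s^n,s^m)$, $s\ge0$. When $N$ is odd, the second arc is not the analytic continuation of the first. An algebraic identity can therefore hold while the numbers $G_ix$ keep their signs, and fail once one of them changes sign. No kink is involved.

**3.3.3. On the examples.** The graph and the measurements are designed for the given $\alpha$. We do not claim that the whole graph is a pixel grid, or that $A$ is a blur or a sampling operator.

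## 4. Exponents Which Exclude Weak Constraints

### 4.1. Arbitrary Operators and Weights

In the next two theorems, $A$, $G$, $\theta$ and the positive weights are subject only to (2).

**Theorem 4.** *If $\alpha>1$ is rational with even numerator, no cost-function (1)–(3) has a weak polynomial constraint.*

Here the two arcs of Section 3.3.2 form one real algebraic curve. The proof uses the fact that such curves have no endpoints, as in the theory of arc-symmetric sets [13].

For irrational $\alpha$ there is no analytic continuation through the origin, and a different reason is needed. Every point of (5) solves a weighted least squares problem, with weights $\beta_i|z_i|^{\alpha-2}$ on its nonzero entries. This is the familiar half-quadratic representation [9]. We prove that these weights and the data are algebraically independent, apart from constant ratios between weights. This has the following consequence.

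**Proposition 2.** *Let $\alpha>1$ be irrational. A polynomial which vanishes on a nonempty open subset of $\mathcal S(U,U_0)$ vanishes on all of $\mathcal S(U,U_0)$.*

The proof rests on Ax's theorem [2], whose use for power functions is well established [3]. Positivity of the weights supplies the complementary upper bound on transcendence degrees.

**Theorem 5.** *If $\alpha>1$ is irrational, no cost-function (1)–(3) has a weak polynomial constraint.*

### 4.2. Generic Exponents and Generic Weights

The exponents of Theorem 3 are dense, but a bound on the size of the problem removes all but finitely many of them.

**Corollary 1.** *For all positive integers $p,q,r,d$ there is a finite set $E\subset\mathbb Q$ with the following property. If $\alpha\in(1,\infty)\setminus E$, no cost-function (1)–(3) with these values of $p,q,r$ has a weak constraint of degree at most $d$.*

If the weights may be perturbed independently, neither convexity nor the form (3) is needed.

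**Proposition 3.** *Let $\varphi$ be $\mathcal C^1$, with $t\varphi'(t)>0$ for $t\neq0$ and $\varphi'$ locally Lipschitz on $\mathbb R\setminus\{0\}$. Fix $A,G,\theta$ satisfying (2), and a real analytic function $g$ on $\mathbb R^p$. One of the following holds.*

1. *For all weights and all data, $g$ vanishes at every critical point of $f(\cdot,y)$.*
2. *For almost every $(\beta_1,\dots,\beta_r)$, the data for which $g$ vanishes at some critical point of $f(\cdot,y)$ form a negligible set.*

### 4.3. Commentary

**4.3.1. Significance of the results.** Theorems 4 and 5 give a zero–one law. If a single data point yields $g(\mathcal X(y))\ne0$, then almost every data point does. No assumption is made on the rank of $A$ or on the differentiability of $\mathcal X$. The law covers non-affine constraints, such as the vanishing of a determinant, which is the example proposed in [17]. By Corollary 1, for images of a given size and all but finitely many $\alpha$, it excludes stair-casing for every blur and every inpainting mask satisfying (2).

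**4.3.2. On Proposition 3.** This proposition applies to the smooth potentials (10)(d)–(h) of [17], so the suggestion made there is correct for almost all weights. The weights must vary independently. By Theorem 3, varying a single regularization parameter is not enough.

## 5. Conclusion

Without a rank condition, smoothness alone does not decide whether a cost-function can have weak constraints. For power potentials of scalar arguments, they can occur exactly for the rational exponents with odd numerator, and then they already occur for first-order differences on a graph.

Two questions are left open. The first is whether exceptional exponents exist when the graph is a square grid, or when $A$ only samples vertices. The second is whether Theorem 5 extends to terms $\|G_ix\|^\alpha$ with vector-valued $G_i$.

## Appendix

**Proof of Lemma 1:** For some $J\subset\{1,\dots,r\}$, the set

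$$V=\{y\in V_g:\ G_i\mathcal X(y)=\theta_i\iff i\in J\}$$

has positive measure. Choose $y^0\in V$ all of whose neighborhoods meet $V$ in positive measure. Let $f_J$ be obtained from $f$ by replacing the exponent $\alpha$ by $2$ in the terms indexed by $J$, and let $\mathcal X_J$ be its minimizer function.

The gradients of $f$ and $f_J$ agree wherever $G_ix=\theta_i$ for all $i\in J$. Hence $\mathcal X_J=\mathcal X$ on $V$. Near $(\mathcal X(y^0),y^0)$, the function $f_J$ is analytic and its Hessian in $x$ is positive definite, by (2). So $\mathcal X_J$ is analytic on a ball around $y^0$.

On this ball the analytic functions $g(\mathcal X_J)$ and $G_i\mathcal X_J-\theta_i$, $i\in J$, vanish on a set of positive measure, hence identically. Therefore $\mathcal X=\mathcal X_J$ and $g(\mathcal X)=0$ on the ball. $\square$

**Proof of Lemma 2:** We have $x=\mathcal X(y)$ if, and only if,

$$2A^T(Ax-y)+\alpha\,G^T\sigma(Gx-\theta)=0.\tag{9}$$

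Given $x$, this can be solved for $y$ exactly when $G^T\sigma(Gx-\theta)\perp\ker A$, that is, when $x\in S$. There is then a unique solution in $\operatorname{range}A$, and it is continuous in $x$. So $\mathcal X$ is the orthogonal projection onto $\operatorname{range}A$ followed by a homeomorphism onto $S$. The last assertion follows from Lemma 1. $\square$

**Proof of Lemma 3:** Write $s=c_0+c_1a+\dots+c_da^d$. Regard $Z_k=[s^n]_k$ and $I_l=[s^m]_l$ as polynomials in the real variables $c_0,\dots,c_d$. We prove the following.

> *Claim.* A linear combination $P$ of the products $Z_kI_l$, $k\ge2$, which is nonnegative for $c_0>0$ is the zero polynomial.

The lemma follows by a convexity argument of the kind used for Hilbert's identity [10]. Consider the vectors $\Pi(s)=(Z_kI_l)_{k\ge2,\,l\ge0}$, $s\in\mathcal Q$. By the Claim, homogeneity and density, no nonzero linear functional on their span is nonnegative on all of them. The convex cone they generate is thus the whole span. In particular, minus the sum of $\Pi$ over the given finite set is a nonnegative combination of finitely many $\Pi(s)$. This linear system is rational, so it has a nonnegative rational solution. This gives (7).

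To prove the Claim, replace $s(a)$ by $s(\lambda a)$, which multiplies $Z_kI_l$ by $\lambda^{k+l}$, and let $\lambda\searrow0$. If $P\neq0$, its lowest nonzero component in this grading is nonnegative too. So we may assume that

$$P=\sum_{k=0}^j\mu(k)\,Z_kI_{j-k},\qquad\mu(0)=\mu(1)=0,\qquad j\ge2.$$

If $j$ is odd, taking $\lambda=-1$ shows that $P=0$. Let $j$ be even.

*Step 1: the case $j\le d$.* Put $c_0=1$. Then $Z_1,\dots,Z_j$ can take arbitrary real values, and for $l\le j$,

$$I_l=\Big[\Big(1+\sum_{k\geq1}Z_ka^k\Big)^{\kappa}\Big]_l,\qquad\kappa=m/n\notin\{0,1\}.$$

In these coordinates the linear, quadratic and cubic parts of $P$ are

$$\mu(j)Z_j,\qquad\kappa\sum_{k=1}^{j-1}\mu(k)Z_kZ_{j-k},\qquad\binom\kappa2\sum_{\substack{k_1+k_2+k_3=j\\k_1,k_2,k_3\ge1}}\mu(k_1)Z_{k_1}Z_{k_2}Z_{k_3}.$$

Since $P\ge0$ and $P$ vanishes at the origin, $\mu(j)=0$. This settles $j=2$.

For $j\ge4$, restrict to $Z_{j/2}=0$. The quadratic part is then nonnegative with zero diagonal, so it vanishes:

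$$\mu(k)+\mu(j-k)=0\qquad\text{for }1\le k<j/2.$$

Consequently the cubic part vanishes too. Its monomial $Z_1Z_kZ_{j-k-1}$ gives $\mu(1)+\mu(k)+\mu(j-k-1)=0$, that is, $\mu(k+1)=\mu(k)$, for $1\le k\le j/2-2$. Hence only $\mu(j/2)$ can be nonzero, and

$$P=\mu(j/2)\,Z_{j/2}\,(\kappa Z_{j/2}+h),$$

where $h$ is a nonzero polynomial in $Z_1,\dots,Z_{j/2-1}$. This takes both signs unless $\mu(j/2)=0$.

*Step 2: the middle coefficients when $j>d$.* The form $P$ has odd degree $N$ and is nonnegative on the hyperplane $c_0=0$, so it vanishes there. If $j>(N-1)d$, then $P$ does not involve $c_0$, and $P=0$. Assume that $d<j\le(N-1)d$. The vanishing of the coefficients of $P|_{c_0=0}$ reads

$$\sum_{T\subset\{1,\dots,N\},\ \#T=n}\mu\Big(\sum_{\nu\in T}i_\nu\Big)=0\qquad\text{if }1\le i_\nu\le d\text{ and }\sum_{\nu=1}^N i_\nu=j.\tag{10}$$

Put $k_0=nj/N$ and $K=\{k\in\mathbb Z: n\le k\le nd,\ m\le j-k\le md\}$. The function $k\mapsto k-k_0$ also satisfies (10). We show that (10) implies

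$$\mu(k)=\tau\,(k-k_0)\quad\text{on }K,\ \text{ for some }\tau\in\mathbb R.\tag{11}$$

This implication is symmetric under $(n,m,k)\mapsto(m,n,j-k)$, and its proof does not use parity. So within this step we may suppose that $n<m$.

Let $\delta^2\mu(k)=\mu(k+1)-2\mu(k)+\mu(k-1)$. Take $0\le h\le n$, integers $u_1,\dots,u_h\in[2,d-1]$, and integers $v_1,\dots,v_{N-2h}\in[1,d]$, with $2\sum u_\nu+\sum v_\nu=j$. Apply (10) to the $2^h$ tuples made of the $v_\nu$ and, for each $u_\nu$, of one of the pairs $(u_\nu-1,u_\nu+1)$ and $(u_\nu,u_\nu)$. Sum these relations, with a factor $-1$ for each pair of the second kind. The sets $T$ containing both members of some pair, or neither, cancel. What remains is

$$\sum_{T\subset\{1,\dots,N-2h\},\ \#T=n-h}\delta^{2h}\mu\Big(\sum_\nu u_\nu+\sum_{\nu\in T}v_\nu\Big)=0.\tag{12}$$

Put $R=2N^2$, and call $\{|k-k_0|\le R\}$ the window. Note that $j/N$ is at distance at least $5N^2\ge2R+3$ from $0$ and from $d$. We call a list of integers balanced if its members differ by at most one.

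For $k$ in the window, use (12) with $h=n$, with balanced $u_\nu$ of sum $k$, and with balanced $v_\nu$ of sum $j-2k$. These integers are within $2R+1$ of $j/N$, so they are admissible. We get $\delta^{2n}\mu(k)=0$. Thus on the window $\mu$ is a polynomial of some degree $e<2n$.

Suppose that $e\ge2$. Use (12) with $h=\lfloor e/2\rfloor$, all $u_\nu=\lfloor j/N\rfloor$, and balanced $v_\nu$. Use it again after increasing $u_1$ by one and decreasing $v_1$ by two. Both relations involve only points of the window.

- If $e$ is even, $\delta^{2h}\mu$ is a nonzero constant, which contradicts (12).
- If $e$ is odd, $\delta^{2h}\mu$ is affine and non-constant. The mean of its arguments, $\sum u_\nu+\frac{n-h}{N-2h}\sum v_\nu$, must then be the same in both relations. But it changes by $(m-n)/(N-2h)\ne0$.

So $\mu$ is affine on the window. Applying (10) to a balanced tuple gives (11) there.

Now let $k\in K$ lie outside the window. Apply (10) to $n$ balanced integers of sum $k$ together with $m$ balanced integers of sum $j-k$. One term is $\mu(k)$. Every other term is $\mu(k')$, where $k'\in K$ results from exchanging $h$ members between the two groups, $1\le h\le n$. Then

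$$|k'-k_0|\le\Big|1-\frac{hN}{nm}\Big|\,|k-k_0|+2n\le\Big(1-\frac1m\Big)|k-k_0|+2n<|k-k_0|.$$

Induction on $|k-k_0|$ proves (11).

*Step 3: the remaining coefficients.* Again $n$ is odd and $m$ is even. The identity $(s^n)'s^m=\frac nN(s^N)'$ gives $\sum_k(k-k_0)Z_kI_{j-k}=0$. We may therefore replace $\mu$ by $\tilde\mu(k)=\mu(k)-\tau(k-k_0)$ in $P$. By (11), $P=P_1+P_2$, where

$$P_1=\sum_{\substack{0\le k<n\\ j-k\le md}}\tilde\mu(k)Z_kI_{j-k},\qquad P_2=\sum_{\substack{0\le l<m\\ j-l\le nd}}\tilde\mu(j-l)Z_{j-l}I_l.$$

Take $s=\varepsilon u+v$, where $\varepsilon>0$, $u(0)=1$, $\deg u<N$, and $v$ is a multiple of $a^N$ of degree at most $d$. Then $P_1=\varepsilon^n(L_1+O(\varepsilon))$ and $P_2=\varepsilon^m(L_2+O(\varepsilon))$, where, with the same ranges of summation,

$$L_1=\sum\tilde\mu(k)Z_k(u)I_{j-k}(v),\qquad L_2=\sum\tilde\mu(j-l)Z_{j-l}(v)I_l(u).$$

Since $j>d$, all the factors $I_{j-k}(v)$ and $Z_{j-l}(v)$ in these sums are positive for $v=a^N+\dots+a^d$.

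If $L_1\ge0$ for all $u,v$, then $P_1=0$. Indeed, $Z_1(u),\dots,Z_{n-1}(u)$ are arbitrary, so $\tilde\mu(k)=0$ for every $k\ge1$ in the sum. If $k=0$ occurs in the sum, then $k=1$ either occurs too or belongs to $K$. In both cases $0=\tilde\mu(1)=\tau(k_0-1)$. Hence $\tau=0$ and $\tilde\mu(0)=0$.

If $L_2\ge0$ for all $u,v$, then $P_2=0$. Indeed, $L_2$ is odd in $v$, so it vanishes. Moreover, $I_0(u)=1$ while $I_1(u),\dots,I_{m-1}(u)$ are arbitrary, so all its coefficients $\tilde\mu(j-l)$ vanish.

Let $\varepsilon\searrow0$ in $P\ge0$. As $n\ne m$, the one of $L_1,L_2$ which carries the lower power of $\varepsilon$ is nonnegative, so the corresponding $P_i$ vanishes. The same argument then applies to the other one. Thus $P=0$. $\square$

**Proof of Theorem 2:** Exactly one of $n,m$ is odd. Apply Lemma 3, with $n$ and $m$ exchanged if $m$ is the odd one, to the polynomials $1+ca$ with $c\in C=\{-nm,\dots,nm\}$. Put $\beta_i=w_i$, and define rational vectors

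$$Z^k=\big([s_i^n]_k\big)_i,\qquad I^l=\big(w_i[s_i^m]_l\big)_i.$$

By (7),

$$Z^k\cdot I^l=0\quad\text{for }k\ge2\text{ if }n\text{ is odd, and for }l\ge2\text{ if }m\text{ is odd.}\tag{13}$$

Let $U'$ be the span of the $Z^k$ and $W$ the span of the $I^l$. Put $U_0=W^\perp$, $U=U'+U_0$ and $\mathcal S=\mathcal S(U,U_0)$. The dimension of $U/U_0$ is the rank of the scalar product on $U'\times W$. It is at most two by (13).

*An open subset of $\mathcal S$ lies in $U'$.* For $|a|$ small, all $s_i(a)$ are positive. For $\lambda>0$, the vector $z=\lambda\,(s_i(a)^n)_i$ then belongs to $U'$, and $\sigma(z)=\lambda^\gamma(w_is_i(a)^m)_i$ belongs to $W$. Hence $z\in\mathcal S$. The map $(\lambda,a)\mapsto z$ is continuous, and it is injective because $1$ and $1+a$ are among the $s_i$. By invariance of domain, $\dim U/U_0=2$ and the image of this map is open in $\mathcal S$.

*Not all of $\mathcal S$ lies in $U'$.* The set $\mathcal S\setminus\{0\}$ is symmetric and homeomorphic to a punctured plane, hence connected. So it contains a point $z$ whose coordinate indexed by the polynomial $1$ is zero. Suppose that $z\in U'$, and write $z=\sum\zeta_kZ^k$ and $\sigma(z)=\sum\eta_lI^l$. Put

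$$P(c)=\sum_{k\le n}\zeta_k\binom nkc^k,\qquad Q(c)=\sum_{l\le m}\eta_l\binom mlc^l.$$

The coordinates indexed by the polynomials $1+ca$ give $P(0)=0$ and

$$Q(c)=|P(c)|^{m/n}\operatorname{sign}P(c)\qquad\text{for }c\in C.$$

Since $\#C>2nm$, we have $P^{2m}=Q^{2n}$ identically. Suppose that $P\ne0$. Comparing the orders of vanishing at $0$, and using that $n,m$ are coprime, we find that $P$ and $Q$ are nonzero multiples of $c^n$ and $c^m$. Then $PQ$ has opposite signs at $c=\pm1$, since $N$ is odd. This contradicts $PQ\ge0$ on $C$.

So $P=Q=0$, and $\zeta_0=\zeta_1=\eta_0=\eta_1=0$. By (13), $z\cdot\sigma(z)=0$, which is impossible for $z\ne0$. Hence $z\notin U'$.

*The cost-function.* The spaces $U$ and $U'$ are rational. Choose an injective integer matrix $G$ with range $U$. It has no zero row, since $Z^0=(1,\dots,1)\in U$. Choose $A$ with two rows and kernel $G^{-1}U_0$. Choose an integer linear form $h$ which vanishes on $U'$ but not on $\mathcal S$. By Lemma 2, $g=hG$ is a weak constraint.

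Finally, append $g$ to $G$ as a new row, with weight one. The gradient of the new term vanishes where $g=0$, so $V_g$ does not change. $\square$

**Proof of Proposition 1:** We use the differentiation formula for box splines [4], which we derive in the form needed. Identify the rows $G_i$ with vectors of $\mathbb Z^p$. Let $\eta$ be the tensor product quadratic B-spline on $\mathbb R^p$. It is nonnegative, $\mathcal C^1$ and compactly supported, and its integer translates sum to one. For $X:\mathbb Z^p\to\mathbb R$, put

$$\tilde X(\xi)=\sum_vX_v\,\eta(\xi-v),\qquad DX=\int_{[0,1]^r}\nabla\tilde X\Big(\sum_j\tau_jG_j\Big)\,d\tau.$$

Integration with respect to $\tau_i$ gives

$$G_iDX=\sum_v\rho_i(v)\,(X_{v+G_i}-X_v),\qquad\rho_i(v)=\int_{[0,1]^r}\eta\Big(\sum_{j\ne i}\tau_jG_j-v\Big)\,d\tau.\tag{14}$$

Each $\rho_i$ is a finitely supported probability distribution. Its values are rational, being sums of integrals of rational polynomials over rational polytopes.

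Choose an integer $M\geq1$ such that all the numbers $Mw_i\rho_i(v)$ are integers. Whenever $\rho_i(v)>0$, join $v$ to $v+G_i$ by $Mw_i\rho_i(v)$ paths of length two, each with a new midpoint. Call these the paths of family $i$, and let $e_i$ be one of their edges. Connect the components of the resulting graph by a minimal set of extra edges.

By (14) and the injectivity of $G$, $DX$ depends only on the differences of $X$ along the paths. So $D$ is well defined on functions on the graph, and it vanishes on constants.

A path from $v$ to $v+G_i$ contributes at least $2^{1-\alpha}|X_{v+G_i}-X_v|^\alpha$ to the left side of (8). Jensen's inequality and (14) now give (8) with $c=2^{1-\alpha}M$. By strict convexity, equality holds exactly when $X$ increases by $\frac12G_iDX$ along both edges of each path of family $i$, and does not vary along the extra edges.

Given $x$, put $X_v=v\cdot x$ at the lattice vertices and interpolate linearly at the midpoints. Add a constant on each of the original components so that the extra edges are flat. Then $DX=x$ by (14), and equality holds. $\square$

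**Proof of Theorem 3:** Take $A$, $G$ and the weights $w_i$ from Theorem 2, and let $G_{i_*}$ be the weak constraint. Apply Proposition 1, fix a vertex $v_0$, and consider

$$\|ADX-y\|^2+(X_{v_0}-y')^2+\beta\sum_{\{u,v\}\ \mathrm{edge}}|X_u-X_v|^\alpha,\qquad(y,y')\in\mathbb R^2\times\mathbb R.$$

This has the form (6). Its minimizer $X$ satisfies $X_{v_0}=y'$ and gives equality in (8), and $DX$ minimizes (1) with the weights $\beta cw_i$. Hence $e_{i_*}$ is flat exactly when $G_{i_*}DX=0$. By Lemma 2, this is a weak constraint for every $\beta>0$.

For the last assertion, join two distinct vertices of $H$ to the two ends of $e_{i_*}$, one to each, and leave the measurements unchanged. If $e_{i_*}$ was flat, the old minimizer extended by a constant is the new minimizer. Conversely, let the new minimizer be constant on $H$. Optimality at the two chosen vertices shows that both joining edges are flat. So $e_{i_*}$ is flat, and the restriction to the old graph is the old minimizer. The minimizer is therefore constant on $H$ for exactly the same data as before. This set of data is closed, has nonempty interior, and is not all of $\mathbb R^3$. $\square$

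**Proof of Theorem 4:** We use the following fact [15, Lemma 3.3]. Through every non-isolated point of a one-dimensional real algebraic set there passes an injective real analytic map from an open interval into that set.

Let $V_g$ have positive measure. By Lemma 1 it has an interior point $y^0$. Fix $y^1\in\mathbb R^q$ and put $y(\tau)=y^0+\tau y^1$. Let $\Sigma$ be the real algebraic set of all $(x,s,\tau)$ with

$$s_i^n=G_ix-\theta_i\quad(1\le i\le r),\qquad2A^T(Ax-y(\tau))+\alpha\sum_i\beta_is_i^mG_i^T=0.$$

Both $n$ and $m$ are odd. So the first equations determine $s$ continuously from $x$, and the last one is (9). Consequently $\tau:\Sigma\to\mathbb R$ is a homeomorphism, and $\Sigma$ is one-dimensional.

Let $\tau_*>0$ be the supremum of the numbers $T$ such that $y([0,T])\subset V_g$. Suppose that it is finite, and take an injective analytic arc in $\Sigma$ through the point above $\tau_*$. Along this arc $\tau$ is continuous and injective, so it covers a neighborhood of $\tau_*$. The analytic function $g(x)$ vanishes on a subinterval of the arc, hence on the whole arc. This contradicts the definition of $\tau_*$. As $y^1$ is arbitrary, $V_g=\mathbb R^q$. $\square$

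**Proof of Proposition 2:** We use Ax's theorem [2, Theorem 3] in the following form. If $h_1,\dots,h_\nu$ are real analytic on a ball and linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(h_1,\dots,h_\nu,e^{h_1},\dots,e^{h_\nu})\ \ge\ \nu+\text{generic rank of }(Dh_1,\dots,Dh_\nu).\tag{15}$$

Identify $U/U_0$ with $\mathbb R^k$. We may assume that $k\ge1$. Let $z(b)$ be the point of $\mathcal S(U,U_0)$ in the coset $b$, and let $g$ be a polynomial with $g(z(b))=0$ on a nonempty open set.

*Step 1: weighted least squares.* For $t\in(0,\infty)^r$, let $Z(t,b)$ be the minimizer of $\sum t_iz_i^2$ on the coset $b$. It is characterized by $tz\perp U_0$. It is linear in $b$, and its coefficients are rational functions of $t$ without poles in $(0,\infty)^r$.

In the given open set, choose $b^0$ at which $z(b)$ has the largest number of nonzero entries. On a small ball $B$ around $b^0$, the support $I$ of $z(b)$ and the signs of its entries are constant. The function $z$ is analytic on $B$. As in Lemma 1, this follows by replacing the terms outside $I$ by squares and using the implicit function theorem.

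Put $t_i(b)=\beta_i|z_i(b)|^{\alpha-2}$ for $i\in I$, and $t_i(b)=1$ otherwise. Then $\sigma(z)=tz\perp U_0$. This relation and its derivative give

$$z(b)=Z(t(b),b),\qquad Dz(b)=Z(t(b),\,\cdot\,).\tag{16}$$

Call $i,j\in I$ equivalent if $z_i/z_j$ is constant on $B$, and let $C$ be a set of representatives of the classes. In Steps 2–4 we prove that

$$\text{the functions }t_c\ (c\in C)\text{ and }b_1,\dots,b_k\text{ are algebraically independent over }\mathbb R.\tag{17}$$

Work in the space of analytic functions on $B$ modulo constants. For a finite-dimensional $\mathbb Q$-subspace $F$ of it, define:

- $\varepsilon(F)$, the transcendence degree over $\mathbb R$ of the functions $e^h$, $h\in F$;
- $\delta(F)$, the dimension of the real span of $F$;
- $\operatorname{rk}F$, the generic rank of the differentials of the elements of $F$.

By (15),

$$\varepsilon(F)\ge\dim_{\mathbb Q}F-\delta(F)+\operatorname{rk}F.\tag{18}$$

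Let $L$ be the $\mathbb Q$-span of the functions $\log|z_i|$, $i\in I$, and put $\rho=\dim_{\mathbb Q}L$. Since $z$ is an immersion, $\operatorname{rk}L=k$.

*Step 2: an upper bound.* We show that

$$\varepsilon(L)+\varepsilon(\gamma L)\le\rho+k.\tag{19}$$

Call $\omega\in\mathbb Z^I$ a relation if $\prod z_i^{\omega_i}$ is constant on $B$. In that case $\prod\sigma_i(z)^{\omega_i}$ is constant too. Let $\Lambda\subset\mathbb R^I\subset\mathbb R^r$ be the space orthogonal to all relations. Its dimension is $\rho$. With $z^0=z(b^0)$, put

$$\Lambda_1=\{\xi\in\Lambda: z^0\xi\in U\},\qquad\Lambda_2=\{\xi\in\Lambda:\sigma(z^0)\xi\perp U_0\}.$$

The number $\varepsilon(L)$ is the dimension of the Zariski closure of $z(B)$, which is irreducible. Its tangent space at $z^0$ lies in the complexification of $z^0\Lambda_1$. So $\varepsilon(L)\le\dim\Lambda_1$. The same argument applied to $\sigma(z(B))$ gives $\varepsilon(\gamma L)\le\dim\Lambda_2$.

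If $\xi\in\Lambda_1\cap\Lambda_2$, then $z^0\xi\in U$ and $t(b^0)z^0\xi\perp U_0$. So $z^0\xi$ belongs to the range of $Z(t(b^0),\cdot)$, and $\dim(\Lambda_1\cap\Lambda_2)\le k$. This proves (19).

*Step 3: a lower bound.* Put $F=L\cap\gamma L$. The exponentials of $F$ belong to both fields generated by the exponentials of $L$ and of $\gamma L$. Hence

$$\varepsilon(L+\gamma L)+\varepsilon(F)\le\varepsilon(L)+\varepsilon(\gamma L)\le\rho+k.$$

Apply (18) to both terms on the left. Since $\dim_{\mathbb Q}(L+\gamma L)+\dim_{\mathbb Q}F=2\rho$, we obtain

$$\rho+\operatorname{rk}F\le\delta(L)+\delta(F).\tag{20}$$

Choose $\delta(F)$ elements $h_i\in F$ which are independent over $\mathbb R$, and complete them to $\delta(L)$ such elements of $L$. The functions $h_i/\gamma$ also belong to $L$. As $\gamma$ is irrational, all these $\delta(L)+\delta(F)$ elements are independent over $\mathbb Q$. Thus $\rho\ge\delta(L)+\delta(F)$.

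By (20), $\operatorname{rk}F=0$. Hence $F=0$ and $\delta(L)=\rho$. Now (18) gives $\varepsilon(L+\gamma L)\ge\rho+k$. By (16), the entries of $z$ and $\sigma(z)$ generate the same field as those of $t$ and $b$. Therefore

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(t,b)\ge\rho+k.\tag{21}$$

*Step 4: the multiplicative relations.* The field $\mathbb K=\mathbb R(t)$ has transcendence degree at most $\rho$. By (21), the coordinates of $b$ are algebraically independent over $\mathbb K$. By (16), each $z_c$ is a nonzero linear form in $\mathbb K[b]$, whose coefficients are the partial derivatives of $z_c$.

Suppose that $\prod_{c\in C}z_c^{\omega_c}$ is constant, with integers $\omega_c$ not all zero. Unique factorization in $\mathbb K[b]$ gives $c\ne c'$ and $\kappa\in\mathbb K$ with $z_c=\kappa z_{c'}$. Comparing coefficients, we get $Dz_c=\kappa Dz_{c'}$. Then $D(z_c/z_{c'})=0$, contrary to the choice of $C$.

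So $\rho=\#C$. The functions $t_c$, $c\in C$, generate $\mathbb K$, and (21) yields (17).

*Step 5: extension to all cosets.* Let $\mathcal T$ be the set of $t\in(0,\infty)^r$ such that $t/t(b^0)$ is constant on each class and equals one outside $I$. Let $U^*$ be the space of $z\in U$ which vanish outside $I$ and for which $z/z^0$ is constant on each class.

The equations $g(Z(t,b))=0$ and $Z(t,b)\in U^*$ are rational in $(t,b)$, and they hold at $(t(b),b)$ for $b\in B$. By (17),

$$g(Z(t,b))=0\quad\text{and}\quad Z(t,b)\in U^*\qquad\text{for all }t\in\mathcal T,\ b\in\mathbb R^k.\tag{22}$$

Fix any coset $b$. By (22) it meets $U^*$. Let $z^*$ minimize $\sum\beta_i|z_i|^\alpha$ on $b\cap U^*$. Put $t_i^*=\beta_i|z_i^*|^{\alpha-2}$ where $z_i^*\ne0$, and $t_i^*=t_i(b^0)$ elsewhere. Then $t^*\in\mathcal T$ and $t^*z^*=\sigma(z^*)$, so $z^*$ also minimizes $\sum t_i^*z_i^2$ on $b\cap U^*$.

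The minimizer of this quadratic function on the whole coset is $Z(t^*,b)$, which lies in $U^*$. Hence $z^*=Z(t^*,b)$. It follows that $\sigma(z^*)\perp U_0$, so $z^*=z(b)$. By (22), $g(z(b))=0$. $\square$

**Proof of Theorem 5:** Let $g$ vanish on a nonempty open subset of $S$. Put

$$\tilde G(x,\tau)=Gx-\tau\theta,\qquad\mathcal S=\mathcal S(\operatorname{range}\tilde G,\,G(\ker A)).$$

Then $S$ is the section $\tau=1$ of the cone $\tilde G^{-1}\mathcal S$. The homogenization $\tilde g$ of $g$ vanishes on a nonempty open subset of this cone.

After a linear change of coordinates, the cone is $\ker\tilde G\times\mathcal S$. Expand $\tilde g$ as a polynomial in the first factor. Its coefficients vanish on a nonempty open subset of $\mathcal S$, hence on $\mathcal S$ by Proposition 2. So $g$ vanishes on $S$, and Lemma 2 concludes. $\square$

**Proof of Corollary 1:** By Wilkie's theorem [19], a subset of $\mathbb R$ which is first-order definable from the real constants, $+$, $\cdot$, $<$ and $\exp$ is a finite union of points and intervals.

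Let $E$ be the set of $\alpha>1$ for which some $A,G,\theta,(\beta_i)$ and $g$ of the given sizes satisfy (2) and make $V_g$ a proper subset of $\mathbb R^q$ with nonempty interior. Since $|t|^\alpha=\exp(\alpha\log|t|)$ for $t\ne0$, the set $E$ is definable. By Theorem 5 it is contained in $\mathbb Q$, so it is finite. By Lemma 1 it has the required property. $\square$

**Proof of Proposition 3:** For $t\in(0,\infty)^r$, put

$$\xi(t,y)=\Big(2A^TA+\sum_it_iG_i^TG_i\Big)^{-1}\Big(2A^Ty+\sum_it_i\theta_iG_i^T\Big).$$

By (2), $\xi$ is analytic. Let $x$ be a critical point of $f(\cdot,y)$, and put $z=Gx-\theta$ and $J=\{i:z_i=0\}$. The assumptions imply that $\varphi'(0)=0$. Hence $x=\xi(t,y)$, where $t_i=\beta_i\varphi'(z_i)/z_i$ for $i\notin J$, and $t_i=\beta_i$ for $i\in J$.

If $g\circ\xi$ vanishes identically, statement 1 follows. Otherwise its zero set $\mathcal N$ is negligible. For each $J$, consider the open set of $(t,y)$ on which $z_i=G_i\xi(t,y)-\theta_i$ is nonzero for all $i\notin J$. On this set define a map $(t,y)\mapsto(\beta,y)$ by

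$$\beta_i=t_iz_i/\varphi'(z_i)\quad(i\notin J),\qquad\beta_i=t_i\quad(i\in J).$$

This map is locally Lipschitz, so it sends $\mathcal N$ into a negligible set. The finitely many sets so obtained contain every pair $(\beta,y)$ for which $g$ vanishes at a critical point. Fubini's theorem gives statement 2. $\square$
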